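\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\atk}{AT$_k$\xspace}
\newcommand{\matk}{MAT$_k$\xspace}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\allowdisplaybreaks

\title{Sharp Error Bounds for Learning with the Average Top-$k$ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine the tail of the misclassification error of kernel classifiers trained with the \emph{average top-$k$} (\atk) loss. Let $\nu=k/n$ exceed by $\mu$ the hinge risk of a function of norm at most $B$. We prove that, once $n\mu^2\gtrsim\nu B^2$, the excess error is larger than the approximation error plus $\mu+\varepsilon$ with probability at most $5\exp(-c\frac n\nu\min\{(\varepsilon+\mu/B)^2,\mu^2/B\})$. We also prove a lower bound with the same exponent, up to a constant factor. The rate $n^{-1/4}$ obtained by Fan, Lyu, Ying and Hu for \atk-SVM thereby improves to $n^{-1/2}$, and to $n^{-1}$ for data separable with a margin. Both bounds hold for general convex individual losses, for which error bounds were left open, and the critical value of $k/n$ turns out to be the same for all of these losses. We further give a rule for choosing $k$ from the training objective alone, which is universally consistent for universal kernels.
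\end{abstract}

\section{Introduction}

A binary classifier is usually learned from examples $\bz=\{(x_i,y_i)\}_{i=1}^n$ in two steps. An \emph{individual loss} $\ell_i(f)=\ell(y_if(x_i))$ scores the function $f$ on each example, and an \emph{aggregate loss} turns the $n$ scores into one objective. Writing $\ell_{[1]}\ge\dots\ge\ell_{[n]}$ for the sorted scores, Fan, Lyu, Ying and Hu \cite{fan} proposed the \emph{average top-$k$} (\atk) loss $\frac1k\sum_{i=1}^k\ell_{[i]}(f)$. Its regularized minimization is called \matk learning. With the hinge loss and a reproducing kernel Hilbert space (RKHS) $\cH_K$, it is called \atk-SVM, and it contains the $\nu$-SVM \cite{scholkopf} without offset.

The main theorem of \cite{fan} bounds the misclassification error $\cR$ of the \atk-SVM solution $f_\bz$ relative to the Bayes error $\cR^*$. Assume that the hinge risk $\cE_h$ has a minimizer $f_\cH$ in $\cH_K$, with approximation error $\cA$, and take $k=\lceil n(\cE_h(f_\cH)+\mu)\rceil$. Then, for $\varepsilon\in(0,1]$,
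\begin{equation}\label{eq:old}
\Pr\Bigl\{\cR(\sgn f_\bz)-\cR^*\ge\mu+\cA+\varepsilon+\frac{1+C_{\kappa,\cH}}{\sqrt n\,\mu}\Bigr\}\le2\exp\Bigl(-\frac{n\mu^2\varepsilon^2}{(1+C_{\kappa,\cH})^2}\Bigr).
\end{equation}
Here $C_{\kappa,\cH}=\kappa(2\sqrt{2C}+4\|f_\cH\|_K)$, the kernel is bounded by $\kappa^2$, and $C$ is the regularization factor. The best choice of $\mu$ gives the rate $n^{-1/4}$, and it requires knowing $\cE_h(f_\cH)$. The extension to other individual losses is posed as an open problem in \cite[Section 6]{fan}.

In this work, we find the sharp form of \eqref{eq:old}. Put $\nu=k/n$ and $B=\max\{1,\kappa\|f_\cH\|_K\}$, and absorb the rounding of $k$ into $\mu$. For a universal constant $c_0$, if $n\mu^2\ge c_0\nu(B^2+\kappa^2C\mu)$, then for every $\varepsilon\ge0$,
\begin{equation}\label{eq:new}
\Pr\bigl\{\cR(\sgn f_\bz)-\cR^*\ge\mu+\cA+\varepsilon\bigr\}\le5\exp\Bigl(-\frac{n}{c_0\nu}\min\Bigl\{\Bigl(\varepsilon+\frac\mu B\Bigr)^2,\frac{\mu^2}{B}\Bigr\}\Bigr).
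\end{equation}
The term of order $1/(\sqrt n\mu)$ has disappeared, the probability is exponentially small even at $\varepsilon=0$, and the exponent gains the factor $1/\nu$.

Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:new}, with an arbitrary function of $\cH_K$ in place of $f_\cH$, and extend it to general convex individual losses (Theorem \ref{thm:main}). In every case $k/n$ has to exceed a \emph{hinge} risk, whichever loss is used for training.
\item We show that the exponent is attained by each of these losses, jointly in $n,\nu,\mu,\varepsilon$ and $B$, and that the coefficient of $\mu$ cannot be lowered (Theorem \ref{thm:lower}).
\item We derive an error bound that is computed from the optimal value of the training objective (Theorem \ref{thm:data}). It yields a choice of $k$ that needs no knowledge of the distribution (Corollary \ref{cor:adapt}).
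\end{itemize}

\section{Formulation and Interpretation}\label{sec:form}

Let $\cH_K$ be a separable RKHS on $\cX$ with a measurable kernel satisfying $K(x,x)\le\kappa^2$. We call $\ell:\R\to[0,\infty)$ \emph{admissible} if it is convex, nonincreasing and $L$-Lipschitz, and if for some $a,\beta>0$,
\begin{equation}\label{eq:adm}
1-as\le\ell(s)\le1-as+\beta s^2\qquad(s\in\R).
\end{equation}
The hinge loss $[1-s]_+$ has $a=L=1$ and $\beta=1/4$. The logistic loss $\log_2(1+e^{-s})$ has $a=1/(2\ln2)$, $L=2a$ and $\beta=a/4$. All losses below are admissible.

Following \cite{fan}, we remove the sorting by a threshold variable \cite{ogryczak,rockafellar}. For $f\in\cH_K$ and $\rho\in\R$, let
\begin{equation}\label{eq:obj}
F_\bz(f,\rho)=\frac1n\sum_{i=1}^n[\ell(y_if(x_i))-1+\rho]_+-\nu\rho+\frac1{2C}\|f\|_K^2,\qquad \nu=\frac kn.
\end{equation}
The minimum over $\rho$ is attained at $1-\ell_{[k]}(f)$ and equals $\frac1n\sum_{i\le k}\ell_{[i]}(f)-\nu+\frac1{2C}\|f\|_K^2$. The \matk solution $f_\bz$ is the unique minimizer of this expression. We set
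\[
\rho_\bz=1-\ell_{[k]}(f_\bz)\le1,\qquad G_\bz=-F_\bz(f_\bz,\rho_\bz)\ge0.
\]
We call $G_\bz$ the \emph{gain}, since it is the amount by which $f_\bz$ improves on the zero function.

\smallskip\noindent\textbf{Role of the gain.} For the hinge loss and $\rho_\bz>0$, the empirical hinge risk of $f_\bz/\rho_\bz$ is exactly
\[
\nu-\frac1{\rho_\bz}\Bigl(G_\bz+\frac{\|f_\bz\|_K^2}{2C}\Bigr).
\]
The proof of \eqref{eq:old} bounds this by $\nu$ and then adds a generalization gap proportional to $\|f_\bz\|_K/\rho_\bz$, which is large when $\rho_\bz$ is small. But the discarded term carries the same factor $1/\rho_\bz$. We will show that it pays for the gap as soon as $G_\bz$ exceeds a multiple of $\kappa^2C\nu/n$, so no lower bound on $\rho_\bz$ is needed. Other losses enter through the inequality $[\ell(s)-1+\rho]_+\ge[\rho-as]_+$.

\smallskip\noindent\textbf{Losses that are not Lipschitz.} The exponential and squared hinge losses are covered as well, with constants depending on $\kappa^2C$. Replacing either one by its tangent line to the left of $-2a\kappa^2C$ makes it admissible. The solution does not change: the lower bound in \eqref{eq:adm} confines both minimizers to the ball $\|f\|_K\le2a\kappa C$, on which the two objectives agree.

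\section{Statistical Analysis}

The examples are drawn independently from a distribution $P$ on $\cX\times\{\pm1\}$. Let $\eta(x)=\Pr(y=1\mid x)$, let $\sgn(0)=1$, and let $f_c=\sgn(2\eta-1)$ be the Bayes rule. The hinge risk $\cE_h(g)=\EX[1-yg(x)]_+$ has minimum $2\cR^*$ over measurable functions, and we write $\cA(g)=\cE_h(g)-2\cR^*$. Zhang's inequality \cite{zhang} states that
\begin{equation}\label{eq:zhang}
\cR(\sgn g)+\cR^*\le\cE_h(g)\qquad\text{for every measurable }g.
\end{equation}
The letter $c$ denotes a universal constant that may change from line to line. All proofs are in the Appendix.

\subsection{The Calibration Threshold}

The population problem explains why the hinge risk appears for every loss. It consists in minimizing $\EX[\ell(yf(x))-1+\rho]_+-\nu\rho$ over measurable $f$ and $\rho\le1$. Call the \atk loss \emph{calibrated} if every minimizer satisfies $(2\eta-1)f>0$ almost surely on $\{\eta\ne1/2\}$. In \cite[Theorem 1]{fan}, it is shown to be sufficient that $\nu$ exceed the optimal $\ell$-risk, and necessary that $\nu\ge\cR^*$ when $\eta\neq1/2$ almost surely. The exact threshold does not depend on $\ell$.

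\begin{proposition}\label{prop:cal}
If $\cR^*<1/2$, the \atk loss is calibrated if and only if $\nu>2\cR^*$.
\end{proposition}

\subsection{Error Bounds of \matk Learning}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0$ with the following property. Let $g\in\cH_K$ satisfy $\mu:=\nu-\cE_h(g)>0$, and let $B\ge\max\{1,\kappa\|g\|_K\}$. Assume one of the following:
\begin{itemize}
\item[(i)] $\ell$ is the hinge loss, $M=B$, and $n\mu^2\ge c_0\nu(B^2+\kappa^2C\mu)$;
\item[(ii)] $\ell$ is admissible, $M\ge\frac La\sqrt{B^2+4\beta\nu\kappa^2CB}$, and $n\mu^2\ge c_0\nu M^2$.
\end{itemize}
Then, for every $\varepsilon\ge0$,
\[
\Pr\bigl\{\cR(\sgn f_\bz)-\cR^*\ge\mu+\cA(g)+\varepsilon\bigr\}\le5\exp\Bigl(-\frac n{c_0\nu}\min\Bigl\{\Bigl(\varepsilon+\frac\mu M\Bigr)^2,\frac{\mu^2}B\Bigr\}\Bigr).
\]
\end{theorem}

Case (i) with $g=f_\cH$ contains \eqref{eq:old}, up to universal constants and the rounding of $k$. When its hypothesis holds, the new exponent is at least $n\mu^2/(c_0\nu B^2)$ for every $\varepsilon$. When its hypothesis fails, the exponent in \eqref{eq:old} is at most $c_0$.

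Since $\mu+\cA(g)=\nu-2\cR^*$, the case $\varepsilon=0$ has a simple reading: \emph{with high probability, the test error is below $k/n-\cR^*$}. To obtain a rate, fix $t\ge1$ and put
\begin{equation}\label{eq:D}
D=(L/a)^2(B^2+4\beta\kappa^2CB)+Bt.
\end{equation}
If $\mu\ge\sqrt{c_0\cE_h(g)D/n}+c_0D/n$, then $n\mu^2\ge c_0\nu D$. Case (ii) with $\varepsilon=\mu$ therefore gives the following.

\begin{corollary}\label{cor:rate}
Suppose $k=\lceil n\cE_h(g)+\sqrt{c_0n\cE_h(g)D}+c_0D\rceil\le n$. With probability at least $1-5e^{-t}$,
\begin{equation}\label{eq:rate}
\cR(\sgn f_\bz)-\cR^*\le\cA(g)+c\Bigl(\sqrt{\frac{\cE_h(g)D}n}+\frac Dn\Bigr).
\end{equation}
\end{corollary}

Theorem \ref{thm:main} is deduced from a bound that involves no comparison function.

\begin{theorem}\label{thm:data}
There is a universal constant $c_1\ge24$ such that the following holds with $\Delta=c_1\kappa^2L^2C\nu/n$. For $1\le t\le k$, with probability at least $1-4e^{-t}$,
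\[
G_\bz>\Delta\quad\Longrightarrow\quad\cR(\sgn f_\bz)+\cR^*\le\nu+c_1\sqrt{\frac{\nu t}n}-\frac{G_\bz-\Delta}{\rho_\bz}.
\]
\end{theorem}

Most of the work goes into the factors $\nu$ in $\Delta$ and under the square root. At most $k$ examples contribute to \eqref{eq:obj} at the solution, but which ones do depends on the whole sample. We use stochastic gradient descent, as a device of the proof only, to find a region of probability $O(\nu)$ that carries nearly all of the training loss and is independent of half of the sample. A Rademacher bound applies inside this region. Outside it, a bound within a constant factor suffices. We obtain one by a PAC-Bayes argument whose priors come from longer and longer runs of the same algorithm.

\smallskip\noindent\textbf{Choosing $k$.} The condition $G_\bz>\Delta$ can be checked after training. Fix $C$ and $t\ge1$. Let $\hat k$ be the smallest integer in $[t+\ln n,n]$ for which the condition holds, and let $\hat k=n$ if there is none.

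\begin{corollary}\label{cor:adapt}
For every $g\in\cH_K$, with probability at least $1-5e^{-t}$, the solution with $k=\hat k$ satisfies \eqref{eq:rate} with $D+\ln n$ in place of $D$.
\end{corollary}

For a universal kernel on a compact metric space, $\inf_{g\in\cH_K}\cA(g)=0$ \cite{steinwartbook}. With $t=2\ln n$, the Borel--Cantelli lemma then shows that the error converges to $\cR^*$ almost surely. This holds for every distribution, every admissible loss and every fixed $C$.

\subsection{Lower Bounds}

The next theorem shows that both terms in the exponent of Theorem \ref{thm:main} are needed, for every loss.

\begin{theorem}\label{thm:lower}
Let $\ell$ be admissible and let $K$ be the linear kernel on the unit ball of $\R^2$. Suppose that
\[
\nu\le1/4,\qquad0<\mu\le\nu/2,\qquad B\ge16\max\{1,\beta\nu C\},\qquad n\mu^2\ge\nu B^2.
\]
Let $\mathcal P$ be the set of distributions whose hinge risk has a minimizer $f_\cH\in\cH_K$ with $\|f_\cH\|_K\le B$ and $\cE_h(f_\cH)=\nu-\mu$.
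\begin{itemize}
\item[(i)] For every $\varepsilon\in[0,1/2]$, some $P\in\mathcal P$ satisfies
\[
\Pr\bigl\{\cR(\sgn f_\bz)-\cR^*\ge\mu+\cA(f_\cH)+\varepsilon\bigr\}\ge\frac14\exp\Bigl(-\frac{2^{11}n}\nu\min\Bigl\{\Bigl(\varepsilon+\frac\mu B\Bigr)^2,\frac{\mu^2}B\Bigr\}\Bigr).
\]
\item[(ii)] For some $P\in\mathcal P$, with probability at least $31/32$,
\[
\cR(\sgn f_\bz)-\cR^*\ge(1-16/B)\mu+\cA(f_\cH).
\]
\end{itemize}
\end{theorem}

In this range one may take $M=2LB/a$ in Theorem \ref{thm:main}. The upper and lower exponents therefore differ by a factor of at most $c(L/a)^2$, which is a universal constant for the hinge and logistic losses. The two terms describe two ways to fail. In the first, a rare sub-population is undersampled and is then misclassified. In the second, outliers are oversampled and the bulk of the data is misclassified.

The requirement $n\mu^2\gtrsim\nu B^2$ cannot be avoided by any method. This is a version of the classical lower bound of Devroye and Lugosi \cite{devroye}, which we record in our parametrization.

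\begin{proposition}\label{prop:minimax}
Let $\nu\le1/4$, $0<\mu\le\min\{\nu,1/20\}$, $B\ge4$ and $n\mu^2\le2^{-12}\nu B^2$. There is a kernel with $\kappa=1$ such that, for every learning rule, some distribution has $\|f_\cH\|_K\le B$, $\cE_h(f_\cH)=\nu-\mu$ and $\cA(f_\cH)=0$, while the excess error of the rule is at least $2\mu$ with probability at least $1/8$.
\end{proposition}

Consequently, for a fixed loss, fixed $\kappa^2C$ and fixed confidence, the rate \eqref{eq:rate} is minimax optimal.

\section{Related Works}

The closest result is \cite[Theorem 2]{fan}. From its proof we take the rescaling of $f_\bz$ by $\rho_\bz$ and the comparison with multiples of a fixed function. For the $\nu$-SVM, Steinwart \cite{steinwart} showed that with a universal kernel $\nu$ should be taken slightly above $2\cR^*$, so for the hinge loss the threshold in Proposition \ref{prop:cal} goes back to him. Bounds of the form $\nu$ plus a margin complexity term appear in \cite{scholkopf,takeda}, and Kanamori, Takeda and Suzuki \cite{kanamori} proved consistency for a different extension of the $\nu$-SVM to general losses. The \atk loss is an empirical conditional value-at-risk. Generalization bounds for this functional and its relatives are given in \cite{lee,hu,mulumudi}; they concern the value of the risk functional itself.

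Margin bounds that hold uniformly over halfspaces were settled by Larsen and Schalburg \cite{larsen}. They contain logarithmic factors which are necessary for uniform statements \cite{gronlund}, and this is why our proof uses the optimization problem that defines $f_\bz$. For the hard-margin SVM on separable data, bounds without logarithms are due to Hanneke and Kontorovich \cite{hk21,hk26}. These results do not address the threshold for $k$ or the tail in Theorem \ref{thm:main}.

Our proof combines several known tools. Gaussian perturbations in PAC-Bayes margin bounds come from \cite{langford,mcallester}, exchangeable ghost samples from \cite{catoni}, and priors learned from part of the data from \cite{ambroladze,dziugaite}. We also use the regret bound of online gradient descent \cite{zinkevich}, and a comparison of a random holdout set with the full sample as in \cite{hk21}. The additional step is to read the symmetrization signs in the order in which gradient descent needs them, so that examples read later are given more accurate priors.

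\section{Discussion}

We have determined the exponent of the error tail of \matk learning up to a constant factor. The hinge risk sets the critical value of $k/n$ for every admissible loss, and taking $k$ just above the critical value gives the optimal rate.

Some questions remain. Our constants are not optimized, so the rule $\hat k$ would need a numerical value of $c_1$ much smaller than the one in the proof to be useful in practice. Theorem \ref{thm:lower} assumes $16\beta\nu C\le B$, and we do not claim sharpness for larger $C$. We have also not treated an unregularized offset, or faster rates under noise and capacity conditions.

{\small
\begin{thebibliography}{99}
\bibitem{ambroladze} A. Ambroladze, E. Parrado-Hern\'andez, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. In \emph{NIPS}, 2006.
\bibitem{bjm} P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 101, 2006.
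\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes, 2007.
\bibitem{devroye} L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. \emph{Pattern Recognition}, 28, 1995.
\bibitem{dziugaite} G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D. M. Roy. On the role of data in PAC-Bayes bounds. arXiv:2006.10929.
\bibitem{fan} Y. Fan, S. Lyu, Y. Ying, and B.-G. Hu. Learning with average top-$k$ loss. In \emph{NIPS}, 2017. arXiv:1705.08826.
\bibitem{gronlund} A. Gr{\o}nlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In \emph{ICML}, 2020.
\bibitem{hk21} S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In \emph{ALT}, 2021.
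\bibitem{hk26} S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
\bibitem{hu} S. Hu, Y. Ying, X. Wang, and S. Lyu. Sum of ranked range loss for supervised learning. arXiv:2106.03300.
\bibitem{kanamori} T. Kanamori, A. Takeda, and T. Suzuki. Conjugate relation between loss functions and uncertainty sets in classification problems. \emph{JMLR}, 14, 2013.
\bibitem{langford} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In \emph{NIPS}, 2002.
\bibitem{larsen} K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.
\bibitem{lee} J. Lee, S. Park, and J. Shin. Learning bounds for risk-sensitive learning. In \emph{NeurIPS}, 2020.
\bibitem{mcallester} D. McAllester. Simplified PAC-Bayesian margin bounds. In \emph{COLT}, 2003.
\bibitem{mulumudi} D. K. Mulumudi, P. Manupriya, G. Aminian, and A. Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.
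\bibitem{ogryczak} W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters}, 85, 2003.
\bibitem{rockafellar} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.
\bibitem{scholkopf} B. Sch\"olkopf, A. Smola, R. Williamson, and P. Bartlett. New support vector algorithms. \emph{Neural Computation}, 12, 2000.
\bibitem{steinwart} I. Steinwart. On the optimal parameter choice for $\nu$-support vector machines. \emph{IEEE TPAMI}, 25, 2003.
\bibitem{steinwartbook} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{takeda} A. Takeda and M. Sugiyama. $\nu$-support vector machine as conditional value-at-risk minimization. In \emph{ICML}, 2008.
\bibitem{zhang} T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 32, 2004.
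\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:cal}}

Let $\nu>2\cR^*$. At $f=sf_c$ and $\rho=1-\ell(s)$ with $s>0$, the population objective equals
\[
\cR^*(\ell(-s)-\ell(s))-\nu(1-\ell(s))=as(2\cR^*-\nu)+O(s^2),
\]
which is negative for small $s$. The objective is nonnegative for $\rho\le0$, so every minimizer $(f^*,\rho^*)$ has $\rho^*>0$. Hence $f^*$ minimizes the risk of the convex loss $[\ell-1+\rho^*]_+$, which has derivative $-a<0$ at zero. A convex loss with a negative derivative at zero is classification calibrated \cite[Theorem 2]{bjm}, so $(2\eta-1)f^*>0$ almost surely on $\{\eta\neq1/2\}$.

Let $\nu\le2\cR^*$. For $\rho>0$, \eqref{eq:adm} bounds the objective below by $\rho(\cE_h(af/\rho)-\nu)\ge0$. Thus $(f,\rho)=(0,0)$ is a minimizer, and calibration fails. \qed

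\subsection{Proof of Theorem \ref{thm:data}}

Replace $K$ by $K/\kappa^2$, $\ell$ by $\ell(\cdot/L)$, and $C$ by $\kappa^2L^2C$. Then $f_\bz$ is multiplied by $L$, the constants $a,\beta$ become $a/L,\beta/L^2$, and $\rho_\bz$, $G_\bz$ are unchanged. The statements of Theorems \ref{thm:main} and \ref{thm:data} are invariant under this substitution. We therefore assume $\kappa=L=1$, so that $a\le1$.

For $z=(x,y)$ put $u=yK(x,\cdot)$, so that $\|u\|\le1$ and $yf(x)=\ip fu$. We write $Pq$, $P_nq$ and $P_Sq$ for the mean of a function $q$ under $P$, over the sample, and over the examples with indices in $S$. For $\theta=(f,\rho)\in\cH_K\times\R$ let $h_\theta(z)=[\ell(\ip fu)-1+\rho]_+$, and call $z$ \emph{active} at $\theta$ if $h_\theta(z)>0$. Set
\[
\theta_\bz=(f_\bz,\rho_\bz),\qquad h=h_{\theta_\bz},\qquad\omega=\sqrt{\frac\nu n}=\frac{\sqrt k}n=\frac\nu{\sqrt k},\qquad R=\|f_\bz\|+C\omega.
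\]
We will use three elementary facts:
\begin{gather}
F_\bz(\theta)-F_\bz(\theta_\bz)\ge\|f-f_\bz\|^2/(2C),\label{eq:sc}\\
0\le P_nh=\nu\rho_\bz-G_\bz-\|f_\bz\|^2/(2C),\label{eq:id}\\
0\le\rho_\bz\le\|f_\bz\|\le\sqrt{2CG_\bz}\le C\nu.\label{eq:size}
\end{gather}
The first holds because $F_\bz-\|f\|^2/(2C)$ is convex, and the second is the definition of $G_\bz$. In \eqref{eq:size}, the four inequalities follow in turn from \eqref{eq:id}, from the Lipschitz property, from \eqref{eq:sc} at $\theta=0$, and from $G_\bz\le\nu\|f_\bz\|-\|f_\bz\|^2/(2C)\le C\nu^2/2$.

The proof needs three lemmas. The first concerns the following procedure, which we call a \emph{run} with parameters $\gamma\ge1$ and $T\ge1/\nu$, where $T$ is an integer. Let $\alpha=\gamma C/T$ and $\theta_1=0$. At step $m=1,\dots,T$, draw $i_m$ uniformly from $\{1,\dots,n\}$, and let $\chi_m$ indicate that $z_{i_m}$ is active at $\theta_m=(f_m,\rho_m)$. With $\ell'$ the right derivative, put
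\[
\nabla_m=\bigl(\chi_m\ell'(\ip{f_m}{u_{i_m}})u_{i_m}+f_m/C,\ \chi_m-\nu\bigr).
\]
Obtain $\theta_{m+1}$ from $\theta_m-\alpha\nabla_m$ by projecting the first component onto the ball of radius $C\nu$. The output $\tilde\theta=(\tilde f,\tilde\rho)$ is drawn uniformly from $\theta_1,\dots,\theta_T$. Let $U=\{z:h_{\tilde\theta}(z)>0\}$ be its active region.

\begin{lemma}\label{lem:sgd}
Fix any sample. Every run satisfies $\sum_m\chi_m\le3\nu T$. In expectation over the run, $\EX P_n(U)\le3\nu$ and
\[
\EX\Bigl[\frac{\|\tilde f-f_\bz\|^2}{2C}+P_n(\I_{U^c}h)\Bigr]\le\frac{\|f_\bz\|^2}{\gamma C}+\frac{6\gamma C\nu}T.
\]
\end{lemma}

\begin{proof}
If $\rho_m\le-C\nu$, then no point is active, since $\|f_m\|\le C\nu$, and $\rho$ increases. Otherwise $\rho$ decreases by at most $\alpha$. Hence
\[
-C\nu-\alpha\le\rho_{T+1}=\alpha\Bigl(\nu T-\sum_m\chi_m\Bigr),
\]
which gives $\sum_m\chi_m\le\nu T+\nu T/\gamma+1\le3\nu T$. Taking expectations gives the bound on $\EX P_n(U)$.

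Since $\|\nabla_m\|^2\le3\chi_m+3\nu^2$, we have $\sum_m\|\nabla_m\|^2\le12\nu T$. By \eqref{eq:size}, the projection does not increase the distance to $\theta_\bz$, and $\|\theta_\bz\|^2\le2\|f_\bz\|^2$. Expanding $\|\theta_m-\alpha\nabla_m-\theta_\bz\|^2$ and summing yields
\begin{equation}\label{eq:regret}
\sum_m\ip{\nabla_m}{\theta_m-\theta_\bz}\le\frac{\|f_\bz\|^2}\alpha+6\alpha\nu T.
\end{equation}
Let $F_i(\theta)=h_\theta(z_i)-\nu\rho+\|f\|^2/(2C)$. Then
\[
\ip{\nabla_m}{\theta_m-\theta_\bz}\ge F_{i_m}(\theta_m)-F_{i_m}(\theta_\bz)+(1-\chi_m)h(z_{i_m}).
\]
For $\chi_m=1$ this is the subgradient inequality for $F_{i_m}$. For $\chi_m=0$ it is the gradient inequality for $-\nu\rho+\|f\|^2/(2C)$, because $h_{\theta_m}(z_{i_m})=0$. Average over $i_m$ given the past, apply \eqref{eq:sc}, insert the result in \eqref{eq:regret}, and divide by $T$.
\end{proof}

The second lemma compares population and empirical counts of small margins within a constant factor. Its logarithm involves neither $n$ nor $1/\nu$.

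\begin{lemma}\label{lem:count}
Fix $S\subseteq\{1,\dots,n\}$, the examples $z_i$ with $i\notin S$, a measurable set $V$, and numbers $b\in\R$, $s>0$, $p\in(0,1]$, $t>0$. Let the $z_i$ with $i\in S$ be independent with law $P$, and let $N$ be the number of $i\in S$ with $z_i\in V$ and $\ip{af_\bz}{u_i}<b$. With probability at least $1-e^{-t}$,
\[
|S|\,P\{z\in V:\ip{af_\bz}u\le b-s\}\le c\Bigl(N+\frac{R^2}{s^2}\ln\frac ep+pk+t\Bigr).
\]
\end{lemma}

\begin{proof}
For $i\in S$, draw independent $z_i^+,z_i^-\sim P$ and a uniform sign $\sigma_i$. Put $z_i=z_i^{\sigma_i}$ and $z_i'=z_i^{-\sigma_i}$. The points $z_i'$ then have law $P$ and are independent of $\bz$.

\emph{Step 1: the order of the signs.} Choose $J\ge1$ with $4^Jk\ge n$, and let $\tilde f_0=0$. In stage $j=0,\dots,J-1$, perform a fresh run on $\bz$ with $T=4^jn$ and $\gamma=2^j$, and call its output $\tilde f_{j+1}$. Lemma \ref{lem:sgd} gives
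\begin{equation}\label{eq:centers}
\EX\bigl[\|\tilde f_j-f_\bz\|^2\mid\bz\bigr]\le24\cdot2^{-j}R^2\qquad(0\le j\le J).
\end{equation}
Consider an observer who knows the fixed examples, the pairs $z_i^\pm$ and the random choices of all runs, but not the signs. The observer can carry out the runs as follows. Suppose a step draws $i\in S$ whose sign has not been read. If neither $z_i^+$ nor $z_i^-$ is active, the update does not depend on $\sigma_i$. Otherwise the observer reads $\sigma_i$. In a final stage $J$, the remaining signs are read one at a time.

Let $j(i)$ be the stage in which $\sigma_i$ is read. At that moment $\sigma_i$ is uniform given everything the observer knows, and $\tilde f_{j(i)}$ is already known. Put
\[
w_j=p\,8^{-j-1},\qquad W=\sum_{i\in S}w_{j(i)}.
\]

\emph{Step 2: few signs are read early.} If $j(i)<J$, let $\chi^{(i)}$ indicate that $z_i$ is active at the step where $\sigma_i$ is read. Its conditional probability of being one is at least $1/2$. For $w\in[0,1]$ we have $e^{w/4}(1+e^{-w})/2\le e^{-w/4+w^2/8}\le1$. Conditioning successively in the reading order gives
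\[
\EX\exp\Bigl(\sum_{i:j(i)<J}w_{j(i)}\bigl(\tfrac14-\chi^{(i)}\bigr)\Bigr)\le1.
\]
By Lemma \ref{lem:sgd}, stage $j<J$ has at most $3\cdot4^jk$ active steps. Stage $J$ reads at most $n\le4^Jk$ signs. The exponent above is therefore at least $W/4-\sum_{j\le J}3\cdot4^jkw_j\ge W/4-pk$, and so
\begin{equation}\label{eq:W}
\EX e^{W/4-pk}\le1.
\end{equation}

\emph{Step 3: Gaussian perturbation.} The vectors $u$ of the fixed examples and of the pairs span a finite-dimensional space, which contains $f_\bz$ and every $\tilde f_j$. Given the pairs, let $\xi_0,\dots,\xi_J$ be independent standard Gaussian vectors in this space, independent of the signs and of the random choices of the runs. They do not affect the reading order. Define
\[
\lambda_j=\frac s{\sqrt{2\ln(1/w_j)}},\qquad q_j(z)=\I_V(z)\,\I\{\ip{a\tilde f_j+\lambda_j\xi_j}u\le b-s\},\qquad X=\sum_{i\in S}\Bigl(\tfrac13q_{j(i)}(z_i')-q_{j(i)}(z_i)\Bigr).
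\]
Given the $\xi_j$, both values $q_{j(i)}(z_i^\pm)\in\{0,1\}$ are known just before $\sigma_i$ is read. The conditional mean of the corresponding factor of $e^X$ is $1$, $e^{-2/3}$ or $(e^{1/3}+e^{-1})/2$. None of these exceeds one, so $\EX e^X\le1$.

Now fix everything except the $\xi_j$. Let $Q$ be the law under which each $\xi_j$ is shifted by $a(f_\bz-\tilde f_j)/\lambda_j$. Its Kullback--Leibler divergence from the original law is at most
\[
\Gamma=\frac1{s^2}\sum_{j=0}^J\|\tilde f_j-f_\bz\|^2\ln(1/w_j).
\]
Under $Q$, the inner product in $q_j(z)$ is Gaussian with mean $\ip{af_\bz}u$ and variance at most $\lambda_j^2$. For $z\in V$, it follows that $\EX_Qq_j(z)\ge1/2$ if $\ip{af_\bz}u\le b-s$, and that $\EX_Qq_j(z)\le w_j$ if $\ip{af_\bz}u\ge b$. Thus $\EX_QX\ge N'/6-N-W$, where $N'$ counts the $i\in S$ with $z_i'\in V$ and $\ip{af_\bz}{u_i'}\le b-s$. The change of measure inequality $\ln\EX_\xi e^X\ge\EX_QX-\Gamma$ gives
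\begin{equation}\label{eq:pb}
\EX e^{N'/6-N-W-\Gamma}\le1.
\end{equation}

\emph{Step 4: conclusion.} Combine \eqref{eq:pb} and \eqref{eq:W} by H\"older's inequality with weights $1/5$ and $4/5$. The variable $W$ cancels, leaving
\[
\EX\exp\bigl(\tfrac15(N'/6-N-\Gamma-4pk)\bigr)\le1.
\]
Apply Jensen's inequality conditionally on $\bz$, and then Markov's inequality. With probability at least $1-e^{-t}$,
\[
\EX[N'\mid\bz]\le6\bigl(N+\EX[\Gamma\mid\bz]+4pk+5t\bigr).
\]
The left side is the quantity to be bounded. By \eqref{eq:centers},
\[
\EX[\Gamma\mid\bz]\le\frac{24R^2}{s^2}\sum_{j\ge0}2^{-j}\ln\frac{8^{j+1}}p\le c\,\frac{R^2}{s^2}\ln\frac ep.\qedhere
\]
\end{proof}

The third lemma treats a fixed region of small probability. For $\rho\ge0$, define the ramp loss
\[
r_{f,\rho}(z)=\min\{[\rho-\ip fu]_+,2\rho\}=[\rho-\ip fu]_+-[-\rho-\ip fu]_+.
\]
It is nondecreasing in $\rho$ and positively homogeneous in $(f,\rho)$. For $\rho>0$, the function $r_{f,\rho}/\rho$ is the hinge loss of $f/\rho$ clipped to $[-1,1]$. Clipping preserves signs, so \eqref{eq:zhang} gives
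\begin{equation}\label{eq:ramp}
\cR(\sgn f)+\cR^*\le Pr_{f,\rho}/\rho.
\end{equation}

\begin{lemma}\label{lem:inside}
Fix a measurable set $U$, an index set $S$ with $|S|\ge n/2$, and $1\le t\le k$. Let the $z_i$ with $i\in S$ be independent with law $P$. With probability at least $1-e^{-t}$, if $P_S(U)\le36\nu$, then
\[
(P-P_S)(\I_Ur_{f,\rho})\le c\,\omega\bigl(\|f\|+\rho\sqrt t\bigr)\qquad\text{for all }f\in\cH_K,\ \rho\ge0.
\]
\end{lemma}

\begin{proof}
If $P(U)>72\nu$, Chernoff's bound gives $\Pr\{P_S(U)\le36\nu\}\le e^{-|S|P(U)/8}\le e^{-t}$. Assume therefore that $P(U)\le72\nu$.

Let $Z$ be the supremum of $(P-P_S)(\I_Ur_{f,\rho})$ over $\|f\|\le1$ and $0\le\rho\le t^{-1/2}$. The function $\I_Ur_{f,\rho}$ is a difference of the positive parts of $\ip{(f,\rho)}{\I_U\cdot(-u,\pm1)}$. Symmetrization, the contraction principle \cite[Chapter 11]{blm} and the Cauchy--Schwarz inequality give $\EX Z\le c\sqrt{P(U)/|S|}\le c\omega$.

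For a separable class with values in $[0,b]$ and second moments at most $v$, Talagrand's inequality \cite[Chapter 12]{blm} states that $Z\le c(\EX Z+\sqrt{vt/|S|}+bt/|S|)$ with probability at least $1-e^{-t}$. Here $b=2t^{-1/2}$ and $v=288\nu/t$. Since $\sqrt t/n\le\omega$, we get $Z\le c\omega$. Homogeneity extends the bound to all $(f,\rho)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:data}.} By \eqref{eq:size}, $G_\bz\le kC\omega^2/2$. The hypothesis $G_\bz>\Delta=c_1C\omega^2$ is thus impossible unless $k>48$, which we assume. Perform one run with $T=\lfloor n/2\rfloor\ge n/3$ and a universal constant $\gamma\ge1$ to be fixed below. Let $U$ be its active region, and let $S$ be the set of indices that it never draws. Then $|S|\ge n/2$, and $U$ depends only on the random choices of the run and on the examples outside $S$.

\emph{Step 1: two events.} Put $r=r_{af_\bz,\rho_\bz}$ and $\psi(z)=[\rho_\bz-\ip{af_\bz}u]_+$. By \eqref{eq:adm}, $r\le\psi\le h$. Let $\Omega_1$ be the event that
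\begin{equation}\label{eq:pilot}
P_S(U)\le36\nu,\qquad P_S(\I_{U^c}h)\le12\Bigl(\frac{\|f_\bz\|^2}{\gamma C}+18\gamma C\omega^2\Bigr),\qquad P_Sr\le P_nr+5\rho_\bz\omega.
\end{equation}
Condition on $\bz$. Since $P_S\le2P_n$ on nonnegative functions, Lemma \ref{lem:sgd} and Markov's inequality show that each of the first two conditions fails with probability at most $1/6$. Given its size, $S$ is a uniformly random subset. Hence $P_Sr$ has mean $P_nr$ and variance at most
\[
2P_nr^2/n\le4\rho_\bz P_nh/n\le4\rho_\bz^2\omega^2.
\]
By Chebyshev's inequality the third condition fails with probability at most $4/25$. Thus $\Pr(\Omega_1\mid\bz)\ge1/2$ for every sample.

Next condition on the random choices of the run and on the examples outside $S$. Let $\Omega_2$ be the event that the conclusion of Lemma \ref{lem:inside} holds, and that the conclusion of Lemma \ref{lem:count} holds with $V=U^c$ and $t'=t+\ln(2k^3)$ in place of $t$ for all
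\[
b\in\tfrac Cn\{0,\dots,k\},\qquad s\in\tfrac Cn\{1,\dots,k\},\qquad p\in\{4^{-l}:0\le l<k\}.
\]
There are at most $2k^3$ such triples, so $\Pr(\Omega_2)\ge1-2e^{-t}$. Note also that $t'/n\le c\sqrt{kt}/n=c\omega\sqrt t$.

We will show that the implication in the theorem holds on $\Omega_1\cap\Omega_2$. This suffices. The event $\mathcal B$ that the implication fails depends only on $\bz$, so $\frac12\Pr(\mathcal B)\le\Pr(\mathcal B\cap\Omega_1)\le\Pr(\Omega_2^c)\le2e^{-t}$.

\emph{Step 2: lowering the threshold.} Assume $\Omega_1\cap\Omega_2$ and $G_\bz>\Delta$. Since $R/\sqrt k\ge C/n$, there is an integer multiple $\tau$ of $C/n$ in $[R/\sqrt k,2R/\sqrt k]$. By \eqref{eq:id},
\[
3\nu\tau\le6R\omega\le\frac{\|f_\bz\|^2}{2C}+24C\omega^2<\nu\rho_\bz.
\]
Hence $\rho'=\rho_\bz-3\tau$ is positive. Put $r'=r_{af_\bz,\rho'}\le r$. Lemma \ref{lem:inside} and \eqref{eq:pilot} give
\begin{equation}\label{eq:in}
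P(\I_Ur')\le P_Sr+c\omega(\|f_\bz\|+\rho_\bz\sqrt t)\le P_nh+c\omega(R+\rho_\bz\sqrt t).
\end{equation}

\emph{Step 3: the loss outside $U$.} Let $s_l=2^l\tau$, where $l\ge0$ ranges over the integers with $s_l\le\rho_\bz$. The intervals $[3s_l,6s_l]$ cover $[3\tau,3\tau+2\rho']$, so
\[
r'=\int_{3\tau}^{3\tau+2\rho'}\I\{\psi>v\}\,dv\le\sum_l3s_l\,\I\{\psi>3s_l\}.
\]
Let $b_l$ be the largest multiple of $C/n$ not exceeding $\rho_\bz-s_l$. Then $b_l>\rho_\bz-2s_l$. Thus $\psi>3s_l$ implies $\ip{af_\bz}u\le b_l-s_l$, while $\ip{af_\bz}u<b_l$ implies $\psi>s_l$. Since $\rho_\bz\le kC/n$, the triple $(b_l,s_l,4^{-l})$ is among those in $\Omega_2$. Therefore
\[
P(U^c\cap\{\psi>3s_l\})\le c\,P_S(U^c\cap\{\psi>s_l\})+\frac cn\Bigl(\frac{R^2(l+1)}{s_l^2}+4^{-l}k+t'\Bigr).
\]
Multiply by $3s_l$ and sum. Using $\sum_ls_l\I\{\psi>s_l\}\le2\psi\le2h$ and $\sum_ls_l\le2\rho_\bz$, we obtain
\begin{equation}\label{eq:out}
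P(\I_{U^c}r')\le c\,P_S(\I_{U^c}h)+\frac cn\Bigl(\frac{R^2}\tau+\tau k+\rho_\bz t'\Bigr)\le c\,P_S(\I_{U^c}h)+c\omega(R+\rho_\bz\sqrt t).
\end{equation}

\emph{Step 4: using the gain.} Add \eqref{eq:in} and \eqref{eq:out}, and apply \eqref{eq:pilot} and \eqref{eq:id}. For a universal $c_2\ge1$ that does not depend on $\gamma$ or $c_1$,
\[
Pr'\le(\nu+c_2\omega\sqrt t)\rho_\bz-G_\bz-\frac{\|f_\bz\|^2}{2C}+c_2\Bigl(\frac{\|f_\bz\|^2}{\gamma C}+\gamma C\omega^2+R\omega\Bigr).
\]
Fix $\gamma=4c_2$. Since $\omega\sqrt t\le\nu$, replacing $\rho_\bz$ by $\rho'$ in the first term costs at most $6(1+c_2)R\omega$. Moreover, for a large enough universal $c_1\ge\max\{24,c_2\}$,
\[
(6+7c_2)R\omega+4c_2^2C\omega^2\le\frac{\|f_\bz\|^2}{4C}+c_1C\omega^2.
\]
Hence $Pr'\le(\nu+c_1\omega\sqrt t)\rho'-(G_\bz-\Delta)$. Divide by $\rho'\in(0,\rho_\bz]$ and apply \eqref{eq:ramp}. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:adapt}}

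\noindent\textbf{Proof of Theorem \ref{thm:main}.} We keep the normalization $\kappa=L=1$ and take $c_0=81c_1^2$. The hinge loss of $g$ lies in $[0,2B]$ and has variance at most $2B\nu$. By Bernstein's inequality, its empirical mean satisfies
\begin{equation}\label{eq:bern}
\cE_{h,\bz}(g)\le\nu-\mu/2
\end{equation}
with probability at least $1-\exp(-n\mu^2/(20\nu B))$. We claim that \eqref{eq:bern} implies
\begin{equation}\label{eq:gain}
G_\bz\ge2\Delta\qquad\text{and}\qquad G_\bz/\rho_\bz\ge\mu/(4M).
\end{equation}

In case (i), for $0\le s\le1$ we have $G_\bz\ge-F_\bz(sg,s)\ge s\mu/2-s^2B^2/(2C)$. Choosing $s=\min\{1,C\mu/(2B^2)\}$ gives
\[
G_\bz\ge\min\{\mu/4,\ C\mu^2/(8B^2)\}.
\]
This is at least $2\Delta$ by hypothesis. Since $\rho_\bz\le\min\{1,\sqrt{2CG_\bz}\}$, we also get $G_\bz/\rho_\bz\ge\max\{G_\bz,\sqrt{G_\bz/(2C)}\}\ge\mu/(4B)$.

In case (ii), let $s>0$ and $v\in[-B,1]$. Convexity on $[-sB,s]$ and \eqref{eq:adm} give
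\[
\ell(sv)-\ell(s)\le\frac{1-v}{1+B}\bigl(\ell(-sB)-\ell(s)\bigr)\le(1-v)\,s(a+\beta sB).
\]
For $v\ge1$, $\ell(sv)\le\ell(s)$. Taking $v=y_ig(x_i)$ and using $1-\ell(s)\ge as-\beta s^2$, we find
\[
G_\bz\ge-F_\bz(sg,1-\ell(s))\ge\nu(as-\beta s^2)-s(a+\beta sB)\cE_{h,\bz}(g)-\frac{s^2B^2}{2C}\ge\frac{as\mu}2-\frac{a^2s^2M^2}{2C}.
\]
Maximizing over $s$ gives $G_\bz\ge C\mu^2/(8M^2)\ge2\Delta$. Also $G_\bz/\rho_\bz\ge\sqrt{G_\bz/(2C)}\ge\mu/(4M)$. This proves \eqref{eq:gain}.

Now put
\[
t=\frac n{c_0\nu}\min\Bigl\{\Bigl(\varepsilon+\frac\mu M\Bigr)^2,\frac{\mu^2}B\Bigr\}.
\]
We have $t\le k$ because $\mu\le\nu$. We may assume $t\ge1$, since otherwise $5e^{-t}>1$. With probability at least $1-5e^{-t}$, both \eqref{eq:bern} and the implication of Theorem \ref{thm:data} hold. In that case
\[
\cR(\sgn f_\bz)+\cR^*\le\nu+\frac19\Bigl(\varepsilon+\frac\mu M\Bigr)-\frac\mu{8M}<\nu+\varepsilon.
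\]
Subtracting $2\cR^*$ and using $\nu-2\cR^*=\mu+\cA(g)$ finishes the proof. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:adapt}.} Let $t'=t+\ln n$, $D'=D+\ln n\ge t'$, and
\[
k_g=\bigl\lceil n\cE_h(g)+\sqrt{c_0n\cE_h(g)D'}+c_0D'\bigr\rceil.
\]
If $k_g>n$, the claim follows from $\cR(\sgn f)+\cR^*\le1$, which holds for every $f$. Suppose $k_g\le n$. With probability at least $1-4e^{-t}$, Theorem \ref{thm:data} holds with $t'$ for all integers $k\in[t',n]$ at once. By \eqref{eq:bern} and \eqref{eq:gain}, with probability at least $1-e^{-t}$ the condition $G_\bz>\Delta$ holds at $k=k_g$. On both events, $\hat k\le k_g$ and the condition holds at $\hat k$. The selected solution then satisfies
\[
\cR(\sgn f_\bz)+\cR^*\le\frac{k_g+c_1\sqrt{k_gt'}}n\le\cE_h(g)+c\Bigl(\sqrt{\frac{\cE_h(g)D'}n}+\frac{D'}n\Bigr).
\]
Subtracting $2\cR^*$ gives the claim. \qed

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:minimax}}

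\noindent\textbf{Proof of Theorem \ref{thm:lower}.} We take $y=-1$ always and specify the law of $u=-x$. Then $\cR^*=0$ and $\cR(\sgn f)=P\{\ip fu\le0\}$. For $P\in\mathcal P$ we have $\mu+\cA(f_\cH)=\nu$, so the event of interest is $\cR(\sgn f_\bz)\ge\nu+\varepsilon$.

For any event $E$, data processing gives $n\,\mathrm{KL}(Q\|P)\ge Q^n(E)\ln(1/P^n(E))-\ln2$. Since $\mathrm{KL}\le\chi^2$,
\begin{equation}\label{eq:change}
Q^n(E)\ge\tfrac12\quad\Longrightarrow\quad P^n(E)\ge\tfrac14\exp\bigl(-2n\chi^2(Q\|P)\bigr).
\end{equation}

\emph{A rare sub-population.} Let $-\mu\le\varepsilon\le\nu$ and $\delta=2/B$. Let $u$ take the values
\[
v_0=(1,0),\qquad v_1=\delta(-1,1),\qquad v_2=(0,0)
\]
with probabilities $1-\nu-\varepsilon$, $\mu+\varepsilon$ and $\nu-\mu$. The vector $f_\cH=(1,1+B/2)$ has norm at most $B$ and margin one at $v_0$ and $v_1$. It attains the minimal hinge risk $\nu-\mu$, so $P\in\mathcal P$.

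Let $N_j$ be the number of copies of $v_j$ in the sample, and let $X=N_2+(1+4\delta)N_1$. We claim that $X\le k$ implies $\ip{f_\bz}{v_1}\le0$, and hence $\cR(\sgn f_\bz)\ge\nu+\varepsilon$. The optimality conditions for \eqref{eq:obj} give
\[
f_\bz=\frac Cn\sum_iw_id_iu_i=b_0v_0+b_1v_1,\qquad w_i\in[0,1],\quad\sum_iw_i=k,\quad-d_i\in\partial\ell(\ip{f_\bz}{u_i}).
\]
Suppose that $\ip{f_\bz}{v_1}=\delta(2\delta b_1-b_0)>0$. Then $d_i\le a$ on the copies of $v_1$, so $b_1\le\frac{Ca}n\min\{N_1,k\}$. Consequently
\[
\ip{f_\bz}{v_0}=b_0-\delta b_1<\delta b_1\le\delta Ca\nu\le s:=\frac a{8\beta}.
\]
On the copies of $v_0$, convexity and \eqref{eq:adm} now give $d_i\ge(\ell(s)-\ell(2s))/s\ge a-4\beta s=a/2$. Thus $b_0\ge\frac{Ca}{2n}(k-N_1-N_2)$. Together with $b_0<2\delta b_1$, this forces $X>k$, which proves the claim.

The variable $X$ is a sum of independent terms in $[0,2]$. Under any law on $\{v_0,v_1,v_2\}$ with $\EX X\le k-8n\mu/B$, Chebyshev's inequality gives
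\begin{equation}\label{eq:cheb}
\Pr\{X>k\}\le\frac{2kB^2}{64n^2\mu^2}\le\frac1{32}.
\end{equation}
Under $P$, $\EX X=k+n\zeta$ with $\zeta=\varepsilon+8(\mu+\varepsilon)/B$. For $\varepsilon=-16\mu/B$ we have $\zeta\le-8\mu/B$, and \eqref{eq:cheb} proves part (ii).

For $0\le\varepsilon\le\nu$ we have $8\mu/B\le\zeta\le8(\varepsilon+\mu/B)$. Let $\vartheta=\min\{1,2\zeta/\nu\}$, and obtain $Q$ from $P$ by moving a fraction $\vartheta$ of the masses of $v_1$ and $v_2$ to $v_0$. If $\vartheta=1$, then $X=0$ under $Q$. Otherwise $\EX_QX=n(\nu+\zeta)(1-2\zeta/\nu)\le k-n\zeta$, and \eqref{eq:cheb} applies. In both cases $Q^n\{X\le k\}\ge1/2$, and
\[
\chi^2(Q\|P)=\vartheta^2\frac{\nu+\varepsilon}{1-\nu-\varepsilon}\le\frac{16\zeta^2}\nu\le\frac{2^{10}}\nu\Bigl(\varepsilon+\frac\mu B\Bigr)^2.
\]
By \eqref{eq:change}, the event in (i) has probability at least $\frac14\exp(-2^{11}n(\varepsilon+\mu/B)^2/\nu)$.

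\emph{Outliers.} Let $u=(-1,0)$ with probability $q=(\nu-\mu)/(1+B)$, and let $u=(1/B,0)$ otherwise. Since $q(1+B)<1$, the hinge risk is minimized by $f_\cH=(B,0)$, with value $\nu-\mu$. So $P\in\mathcal P$.

Suppose the number $N$ of copies of $(-1,0)$ is at least $k/(1+B)$. Then some $k$ sample points have first coordinates with a nonpositive sum. By \eqref{eq:adm}, every $f$ with a positive first coordinate has $\sum_{i\le k}\ell_{[i]}(f)\ge k$, so its objective is larger than that of zero. Hence $f_\bz$ misclassifies $(1/B,0)$, and $\cR(\sgn f_\bz)\ge1-q\ge\nu+\varepsilon$ for all $\varepsilon\le1/2$.

Obtain $Q$ by replacing $q$ with $(\nu+\mu)/(1+B)$. Then
\[
Q^n\Bigl\{N<\frac k{1+B}\Bigr\}\le\frac{(\nu+\mu)(1+B)}{n\mu^2}\le\frac12,\qquad\chi^2(Q\|P)=\frac{4\mu^2}{(1+B)(\nu-\mu)(1-q)}\le\frac{16\mu^2}{\nu B}.
\]
By \eqref{eq:change}, the event in (i) has probability at least $\frac14\exp(-32n\mu^2/(\nu B))$.

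For $\varepsilon\le\nu$, use whichever construction gives the larger bound. For $\varepsilon>\nu$, the minimum in (i) equals $\mu^2/B$, and the second construction suffices. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:minimax}.} Let $d=\lfloor B^2\rfloor-1\ge B^2/2$, $\pi=\nu+15\mu\le1$ and $\zeta=16\mu/\pi\le1$. Use the linear kernel on orthonormal vectors $e_0,\dots,e_d$. For $\sigma\in\{\pm1\}^d$, give $e_0$ mass $1-\pi$ and label $1$, and for $j\ge1$ give $e_j$ mass $\pi/d$ with $\eta(e_j)=(1+\sigma_j\zeta)/2$. The Bayes rule belongs to $\cH_K$, has norm $\sqrt{d+1}\le B$, and has hinge risk $\pi(1-\zeta)=\nu-\mu$.

If two sign vectors differ in one coordinate, the corresponding laws satisfy $\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2\le2\pi\zeta^2/d$. The total variation distance between their $n$-fold products is therefore at most $\sqrt{2n\pi\zeta^2/d}\le1/2$. For uniform $\sigma$, the fraction $Y$ of the points $e_1,\dots,e_d$ on which a given rule disagrees with the Bayes rule thus has mean at least $1/4$. Hence $\Pr\{Y\ge1/8\}\ge1/8$ for some $\sigma$. The excess error is at least $\pi\zeta Y=16\mu Y$. \qed

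\end{document}
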